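# Time Complexity of Fitting Bipartite Ranking Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bipartite rank-shatter coefficient $r(\mathcal F,m,n)$ counts the ways in which a class $\mathcal F$ can order $m$ positive instances against $n$ negative ones. Agarwal and Roth used it to bound the number of examples needed to learn $\mathcal F$. It is also the size of an exhaustive search for the function of least empirical ranking error, and we ask when this search can be avoided. Our first main result is that, under the Strong Exponential Time Hypothesis, it cannot be avoided for *any* vector space of real-analytic functions of finite dimension $D\ge2$ modulo constants. For such a space $r(\mathcal F,m,n)=\Theta((mn)^{D-1})$, and no algorithm achieves a smaller exponent, at any polynomial relation between $m$ and $n$. This matches the best known algorithm, and for linear functions on balanced samples it doubles the exponent of the lower bound inherited from classification. Our second main result separates the two problems: polynomials of degree $q$ on the real line are not efficiently learnable as ranking functions unless RP = NP, although their threshold classifiers are efficiently learnable.

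## 1 Introduction

In 2005, Agarwal and Roth [1] extended the theory of PAC learnability to bipartite ranking. In their model a learner sees positive and negative examples and must select, from a class $\mathcal F$, a function that orders positives above negatives almost as well as any other member of $\mathcal F$. Their sufficient condition for learnability is stated in terms of the bipartite rank-shatter coefficients of [2], which play the part of the growth function. Both quantities also have a computational meaning, since each counts the candidates that an exhaustive search must examine. In classification this count can greatly overstate the work required. Polynomials of fixed degree $q$ label $M$ points on the line in $\Theta(M^q)$ ways, yet the best labeling can be found in nearly linear time. We ask which classes of ranking functions admit such a shortcut, and find that among finite-dimensional spaces of analytic functions there are none.

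### 1.1 Previous Results

In classification, a halfspace with the fewest errors on $M$ points in $\mathbb R^d$, $d\ge2$, can be found in time $O(M^d)$ (see [3] for references). Matheny and Phillips [4] find, with high constant probability, a halfspace whose error rate is within $\epsilon$ of the optimum, using $O(M+\epsilon^{-d}\,\mathrm{polylog}(1/\epsilon))$ arithmetic operations. Munteanu, Omlor and Phillips [3] showed that the exponent $d$ is optimal in both bounds under the affine degeneracy conjecture, and obtained the exponent $\lceil(d+1)/2\rceil$ under the $k$-SUM conjecture. These lower bounds do not extend to every space of features. On the line, a classifier with a bounded number of sign changes can be fitted by dynamic programming [5].

For ranking, Agarwal and Roth [1] introduced the decision problem $\mathcal F$-FIT and showed that it is NP-hard for linear functions when the number of variables grows. They noted the same for polynomials of fixed degree in a growing number of variables. For linear functions in fixed dimension $d$, Zhou and Skiena [6], building on Johnson and Preparata [7], gave an algorithm with running time $O((mn)^{d-1}\log(mn))$. They also state that it is optimal for $d=2$ in the algebraic computation tree model.

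The hardness reductions in [1, 6] use a single negative example, which in effect turns ranking into classification. Combined with [3], the reduction of [1] gives a conditional lower bound of $(m+n)^{d-1-o(1)}$. On balanced samples this is only the square root of the upper bound. Moreover, hardness cannot be inherited in this way by a class whose classification problem is easy.

### 1.2 Our Results

Let $\mathcal F$ be any vector space of real-analytic functions, of finite dimension $D\ge2$ modulo constants. We show that $r(\mathcal F,m,n)=\Theta((mn)^{D-1})$, so that the algorithm of [6, 7] uses about $r(\mathcal F,m,n)$ operations (Theorem 3). Our first main result is that the exponent cannot be lowered under the Strong Exponential Time Hypothesis (Theorem 4). It therefore depends on $D$ alone: polynomials of degree $D$ in one variable are as hard to fit as linear functions in $D$ variables. For spaces of polynomials with $D\ge3$ we also find the optimal exponent of $1/\epsilon$ in the running time of a learning algorithm (Corollary 1 and Remark 1).

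Our second main result is that fitting univariate polynomials is NP-hard when the degree is part of the input (Theorem 5). Agarwal and Roth observed that, when a perfect ranking function exists, learning a ranking class is equivalent to learning its threshold classifiers, and that this equivalence does not carry over to their agnostic model. Theorem 5 shows that the gap can be as large as that between polynomial time and NP-hardness.

Both results rest on one construction, in which two distant branches of a univariate polynomial are compared with each other. Several older ideas are used around it. Oppositely labeled points whose contributions cancel unless a boundary passes between them appear in [3]. Representing assignments by residues goes back to Stockmeyer and Meyer [8], and splitting variables into groups is standard in fine-grained complexity [9]. Our sumsets are Shanks's baby steps and giant steps [10]. The reduction from subset sum to polynomial reconstruction is due to Goldreich, Rubinfeld and Sudan [11].

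### 1.3 Organization

Section 2 defines the fitting problem, and Section 3 gives the main construction. Sections 4 and 5 contain the upper and lower bounds on time complexity. Section 6 separates ranking from classification.

## 2 The Fitting Problem

A sample consists of positive instances $\underline x^+\in X^m$ and negative instances $\underline x^-\in X^n$, with repetitions allowed. A function $f:X\to\mathbb R$ *misranks* the pair $(i,j)$ if $f(x_i^+)<f(x_j^-)$, and *ties* it if the two values are equal. Let $e(f)$ be the number of misranked pairs. The empirical ranking error is

$$\hat R(f)=\frac1{mn}\Big(e(f)+\tfrac12\,\#\{\text{tied pairs}\}\Big).$$

The *bipartite rank matrix* of $f$ records whether each pair is misranked, tied or correctly ranked. The coefficient $r(\mathcal F,m,n)$ is the largest number of such matrices that $\mathcal F$ produces on one sample [2]. It is nondecreasing in $m$ and $n$.

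**Definition 1 (Analytic Class).** *An* analytic class *is a finite-dimensional vector space $\mathcal F$ of real-analytic functions on a connected open set $X\subseteq\mathbb R^d$. Its* dimension *is $D=\dim(\mathcal F+\mathbb R)-1$, where $\mathbb R$ stands for the constant functions.*

Adding a constant does not change a ranking. We may therefore identify $\mathcal F$ with the functions $\langle w,\phi(\cdot)\rangle$, $w\in\mathbb R^D$, where $1,\phi_1,\dots,\phi_D$ is a basis of $\mathcal F+\mathbb R$. We write $\mathcal P_q$ for the polynomials of degree at most $q$ on $\mathbb R$; this class has dimension $q$.

A point has *bit length* at most $b$ if its coordinates are ratios of integers of absolute value at most $2^b$. The fitting problem of [1] is the following.

**$\mathcal F$-FIT**
**Instance:** A sample of rational points of bit length at most $b$, and an integer $\kappa$.
**Question:** Does some $f\in\mathcal F$ have $\hat R(f)\le\kappa/mn$?

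Time is measured in the logarithmic cost model, and decision algorithms may be randomized with error probability at most $1/3$. Implicit constants may depend on $\mathcal F$, except in Theorem 1 and Section 6. The *Strong Exponential Time Hypothesis* (SETH) [12], in its randomized form, says that for each $\gamma>0$ there is an $s$ such that satisfiability of $s$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\gamma)N})$.

## 3 Encoding Interpolation in Ranking

In this section we show that every analytic class of dimension $k+1$ can express the following problem. We write $[k]=\{1,\dots,k\}$.

**SUMSET-INTERPOLATION**
**Instance:** An integer $k\ge1$; a finite set $T\supseteq[k]$ of positive integers, called *nodes*; and for each $t\in T$, nonempty finite sets $U_t,V_t\subset\mathbb Z$ such that the sums $u+v$, for $(u,v)\in U_t\times V_t$, are distinct.
**Question:** Is there a real polynomial $W$ of degree less than $k$ with $W(t)\in U_t+V_t$ for all $t\in T$?

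We call such a polynomial a *solution*. Let $H\ge2$ be an integer bounding the absolute values of all the integers in the instance, so that $H\ge k$. Put

$$m_0=2\sum_{t\in T}|U_t|,\qquad n_0=2\sum_{t\in T}|V_t|.$$

**Definition 2 (Encoding).** *A sample and an integer $\kappa<mn/2$* encode *an instance for $\mathcal F$ if the following hold.*

*(i) For each solution $W$, some $f_W\in\mathcal F$ has no ties and satisfies $e(f_W)=\kappa$. Different solutions give different bipartite rank matrices.*

*(ii) If there is no solution, then $e(f)>\kappa$ for every nonconstant $f\in\mathcal F$.*

A constant function has error $1/2$. An encoding is therefore a yes-instance of $\mathcal F$-FIT exactly when a solution exists.

**Theorem 1.** *Every instance has an encoding for $\mathcal P_{k+1}$ with*

$$m=(k+2)m_0,\qquad n=\big(1+(k+1)(k+2)\big)n_0$$

*and bit length $O(k^2\log H)$. It can be computed in time $(m+n)\,\mathrm{poly}(k,\log H)$.*

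The construction forces a good polynomial to have roots near $-1,\dots,-k$ and one more root very far away. Near the distant root the polynomial is almost exactly a known linear function. Near a node $t$, its values are shifted by an amount proportional to $W(t)$, where $W$ describes the displacements of the first $k$ roots. Comparing the two branches tests $W(t)$ against all the sums $u+v$, using only $2|U_t|+2|V_t|$ points.

Set

$$G=(4H)^k,\qquad \eta=G^{-1},\qquad \tau=G^{-8},\qquad \Lambda=\tau^{-2}.$$

Then $G\ge4H\ge\max\{8,4k\}$ and $k(2H)^{k-1}\le G/4$. Let $P(z)=\prod_{i=1}^k(z+i)$. The values $P(t)$, $t\in T$, are integers in $[2,G/2]$ that increase strictly with $t$, and $P'(t)\ge1$. Put $\zeta(s)=\Lambda-s\Lambda^{1-k}$. For $a\in\mathbb R^k$ and $c\in\mathbb R$, define

$$f_{a,c}(z)=\frac{\zeta(c)-z}{\Lambda}\prod_{i=1}^k(z+i+\tau a_i),\qquad W_a(z)=\sum_{i=1}^k a_i\prod_{j\ne i}(z+j).\tag{1}$$

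Call $(a,c)$ *admissible* if $|a_i|\le G^2$ for all $i$ and $|c|\le\tau^2$. The two branches at height $P(t)$ are parametrized by

$$\alpha_t(y)=t+\frac{\tau y}{P'(t)},\qquad \beta_t(y)=\zeta\big(P(t)+\tau y\big).$$

**Lemma 1.** *If $(a,c)$ is admissible, $t\in T$ and $|y|\le H+1$, then*

$$\big|f_{a,c}(\alpha_t(y))-P(t)-\tau(W_a(t)+y)\big|\le\tau\eta/8,$$

$$\big|f_{a,c}(\beta_t(y))-P(t)-\tau y\big|\le\tau\eta/8.$$

*Both function values are within $1/4$ of $P(t)$.*

*Proof.* At $z=\alpha_t(y)$, the product in $f_{a,c}$ is $\prod_i(t+i+\tau a_i')$, where $a_i'=a_i+y/P'(t)$ and $|\tau a_i'|\le2G^2\tau\le1$. Its terms of degree at most one in $\tau$ sum to $P(t)+\tau(W_a(t)+y)$. The remaining terms contribute at most

$$(2G^2\tau)^2\prod_i(t+i+1)\le4G^5\tau^2$$

in absolute value, and the whole product is at most $G$. The factor in front of it is $1-c\Lambda^{-k}-z/\Lambda$, which is within $(H+2)\tau^2\le G\tau^2$ of $1$. The total error is thus at most $5G^5\tau^2=5G^{-2}\tau\eta<\tau\eta/8$.

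For $|s|\le G$ we have $f_{a,c}(\zeta(s))=(s-c)\prod_i(1+\theta_i)$, where

$$\theta_i=-s\Lambda^{-k}+(i+\tau a_i)/\Lambda,\qquad |\theta_i|\le2G\tau^2.$$

Since $2kG\tau^2\le1$, this product is within $4kG\tau^2\le G^2\tau^2$ of $1$. Hence

$$|f_{a,c}(\zeta(s))-s|\le(G^3+2)\tau^2<\tau\eta/8.\tag{2}$$

Taking $s=P(t)+\tau y$ gives the second inequality. The last claim follows from $|W_a(t)|\le G^2k(2H)^{k-1}\le G^3/4$. □

Now consider the $k+1$ disjoint intervals

$$I_0=[\zeta(\tau^2),\zeta(-\tau^2)],\qquad I_i=[-i-\tau G^2,\,-i+\tau G^2]\quad(i\in[k]).$$

Their centers are the roots of $f_{0,0}$, all of which are simple. Call their endpoints *anchors*, and label each anchor with the sign of $f_{0,0}$ there. Each interval has one positive and one negative anchor.

**Lemma 2.** *If $(a,c)$ is admissible, then $f_{a,c}$ misranks no pair of anchors and has absolute value at most $1/4$ at every anchor. If also $c=0$ and $|a_i|<G^2$ for all $i$, it ties no pair of anchors. Conversely, every nonconstant $f\in\mathcal P_{k+1}$ that misranks no pair of anchors equals $\lambda f_{a,c}+\lambda_0$ for some $\lambda>0$, $\lambda_0\in\mathbb R$ and admissible $(a,c)$.*

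*Proof.* Admissibility means that the roots of $f_{a,c}$ lie in their respective intervals. At an anchor, each linear factor of $f_{a,c}$ therefore vanishes or has the sign of the corresponding factor of $f_{0,0}$. No factor vanishes there if the roots are interior points. This proves the claims about misranked and tied pairs. At the endpoints of $I_i$, $i\ge1$, we have $|f_{a,c}|\le2\cdot2\tau G^2\cdot k^{k-1}\le4\tau G^3<1/4$. At the endpoints of $I_0$ the bound follows from (2).

For the converse, choose $\lambda_0$ with $f\ge\lambda_0$ at the positive anchors and $f\le\lambda_0$ at the negative ones. The nonzero polynomial $f-\lambda_0$ has a root in each of the $k+1$ intervals. It therefore equals $\lambda f_{a,c}$ with $\lambda\ne0$ and $(a,c)$ admissible. At least one endpoint of $I_0$ is not a root, and comparing signs there gives $\lambda>0$. □

*Proof (of Theorem 1).* The sample contains $m_0$ copies of each positive anchor and $(k+2)n_0$ copies of each negative anchor. For each node $t$ it also contains the following *test points*:

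$$\text{positive: }\ \alpha_t(\eta-u),\ \beta_t(u+\eta)\quad(u\in U_t);\qquad\text{negative: }\ \alpha_t(-v),\ \beta_t(v)\quad(v\in V_t).$$

There are $m_0$ positive and $n_0$ negative test points. The claims on size, bit length and time follow from these formulas.

We first compute $e(f)$ for $f=f_{a,c}$ with $(a,c)$ admissible. By Lemmas 1 and 2, all anchors lie strictly below all test points, and the test points of $t$ lie strictly below those of $t'$ when $t<t'$. It remains to consider pairs at a single node $t$. Each $(u,v)\in U_t\times V_t$ gives four of them. By Lemma 1, the last column below equals $(f(x^+)-f(x^-))/\tau$ up to an error of at most $\eta/4$.

| $x^+$ | $x^-$ | scaled difference |
|---|---|---|
| $\alpha_t(\eta-u)$ | $\alpha_t(-v)$ | $v-u+\eta$ |
| $\beta_t(u+\eta)$ | $\beta_t(v)$ | $u-v+\eta$ |
| $\alpha_t(\eta-u)$ | $\beta_t(v)$ | $W_a(t)-(u+v)+\eta$ |
| $\beta_t(u+\eta)$ | $\alpha_t(-v)$ | $(u+v)-W_a(t)+\eta$ |

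The first two pairs are never tied. Exactly one of them is misranked if $u\ne v$, and neither is if $u=v$.

The differences for the last two pairs have a positive sum, so at most one of these pairs is misranked. Call $(t,u,v)$ a *hit* if neither is. A hit satisfies

$$|W_a(t)-(u+v)|\le2\eta.\tag{3}$$

The sums $u+v$ are distinct integers and $\eta\le1/8$, so each node has at most one hit. If $W_a(t)$ is an integer, then neither pair is tied, and $(t,u,v)$ is a hit exactly when $W_a(t)=u+v$.

Adding up, $e(f_{a,c})=\kappa_0-\#\{\text{hits}\}$, where

$$\kappa_0=(k+1)m_0n_0+\sum_{t<t'}4|U_t||V_{t'}|+\sum_t\big(2|U_t||V_t|-|U_t\cap V_t|\big).$$

The first term counts positive anchors against negative test points, and the other two total at most $m_0n_0$. Put $\kappa=\kappa_0-|T|$. Then

$$\kappa<(k+2)m_0n_0<mn/2.\tag{4}$$

Let $\ell_1,\dots,\ell_k$ be the Lagrange basis for the points $1,\dots,k$. Each $\ell_i$ has degree less than $k$ and is integral at $k$ consecutive integers, so it is integral on $\mathbb Z$. Also,

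$$\sum_i|\ell_i(z)|\le k(2H)^{k-1}\le G/4\qquad\text{for }|z|\le H.\tag{5}$$

To verify (i), let $W$ be a solution and put $a_i=W(-i)/\prod_{j\ne i}(j-i)$. Then $W_a=W$, and (5) gives $|a_i|\le2H\cdot G/4<G^2$. The function $f_W=f_{a,0}$ has no ties and has a hit at every node, so $e(f_W)=\kappa$. If $W'$ is another solution, we may assume that $W(t)=u+v>W'(t)$ at some node $t$. The third pair in the table is then misranked by $f_{W'}$ but not by $f_W$.

To verify (ii), suppose that a nonconstant $f$ has $e(f)\le\kappa$. One misranked pair of anchors would contribute $(k+2)m_0n_0$ to $e(f)$, contrary to (4). By Lemma 2 we may thus assume that $f=f_{a,c}$ with $(a,c)$ admissible. Every node $t$ must then have a hit; let $s_t\in U_t+V_t$ be its sum. Put $W=\sum_{i=1}^ks_i\ell_i$. By (3) and (5), for every $t\in T$,

$$|W(t)-s_t|\le|W(t)-W_a(t)|+2\eta\le2\eta\cdot G/4+2\eta\le3/4.$$

Both $W(t)$ and $s_t$ are integers, so they are equal. Hence $W$ is a solution. □

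We now pass to an arbitrary analytic class.

**Theorem 2.** *Let $\mathcal F$ be an analytic class of dimension $D=k+1$. An encoding for $\mathcal P_D$ of bit length $b$ can be converted, in time $(m+n)\,\mathrm{poly}(b)$, into an encoding of the same instance for $\mathcal F$, with the same $m,n,\kappa$ and bit length $O(b)$.*

The proof uses the classical fact that a nondegenerate curve locally resembles the moment curve, in the following form.

**Lemma 3.** *There are a polynomial map $\xi:[-1,1]\to X$ with rational coefficients, a basis $1,\psi_1,\dots,\psi_D$ of $\mathcal F+\mathbb R$, and a constant $C$ such that*

$$|\psi_j(\xi(h))-h^j|\le C|h|^{D+1}\qquad(j\in[D],\ |h|\le1).$$

*Proof.* By analyticity, $1,\phi_1,\dots,\phi_D$ are linearly independent on every ball in $X$. By continuity they are independent on its rational points, and hence on some $D+1$ of these. Let $\xi_0$ be the Lagrange interpolant through such points at the parameters $0,\dots,D$. If the center of the ball is fixed and its radius is small enough, then $\xi_0([-1,D+1])\subset X$.

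The derivatives of the functions $\phi_j\circ\xi_0$ are analytic and linearly independent on $(-1,D+1)$. Their Wronskian therefore does not vanish identically [13], and it is nonzero at some rational $s_0\in(0,D)$. Put $\xi(h)=\xi_0(s_0+h)$. The map sending $\psi\in\mathcal F+\mathbb R$ to the degree-$D$ Taylor polynomial of $\psi\circ\xi$ at $0$ is then an isomorphism onto $\mathcal P_D$. Let $\psi_j$ be the preimage of $h^j$, and apply Taylor's theorem. □

*Proof (of Theorem 2).* Replace each sample point $z$ by $\xi(\omega z)$, where $\omega=2^{-C'b}$ and $C'$ is a large integer depending only on $\mathcal F$. For $w\in\mathbb R^D$ let

$$p_w(z)=\sum_{j=1}^Dw_jz^j,\qquad g_w=\sum_{j=1}^Dw_j\omega^{-j}\psi_j.$$

Up to additive constants, these range over $\mathcal P_D$ and $\mathcal F$ respectively, and they are nonconstant exactly when $w\ne0$. At each sample point, Lemma 3 gives

$$|g_w(\xi(\omega z))-p_w(z)|\le CD\,\omega\,2^{b(D+1)}\|w\|_\infty.$$

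For each pair $(z^+,z^-)$, multiply $p_w(z^+)-p_w(z^-)$ by the $D$-th power of the product of the positive denominators of $z^+$ and $z^-$. This gives a linear form $L(w)$ with integer coefficients bounded by $A=2^{2bD+1}$. Let $\tilde L(w)$ be the corresponding difference for $g_w$, multiplied by the same factor. Put $\Delta=D!\,A^D$. For $C'$ large enough, every pair satisfies

$$|\tilde L(w)-L(w)|\le\|w\|_\infty/(2\Delta).\tag{6}$$

We use two facts about a finite family of integer linear forms $L_j$ with coefficients bounded by $A$.

(a) If the system $L_j(w)\ge1$ is feasible, it has a solution with $\|w\|_\infty\le\Delta$. This follows by applying Cramer's rule to the equations of a minimal face.

(b) If the system $L_j(w)\ge0$ has only the zero solution, then every solution of the system $L_j(w)\ge-1$ has $\|w\|_\infty\le\Delta$. Indeed, the latter polyhedron is then bounded, and Cramer's rule applies to its vertices.

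Let $W$ be a solution of the instance. Since $f_W$ has no ties, (a), applied to the forms $\pm L$, gives a vector $w$ with $\|w\|_\infty\le\Delta$ such that $p_w$ has the rank matrix of $f_W$ and $|L(w)|\ge1$ for every pair. By (6), $g_w$ has the same rank matrix on the new sample. This proves (i).

For (ii), take any $w\ne0$, scaled so that $\|w\|_\infty=2\Delta$. By (6), $L(w)\ge-1$ for every pair that $g_w$ does not misrank. By (b), some $w'\ne0$ has $L(w')\ge0$ for all these pairs. Thus $e(g_w)\ge e(p_{w'})$, and the right side exceeds $\kappa$ if the instance has no solution. □

## 4 Upper Bound on Time Complexity

In this section we determine the rank-shatter coefficients of an analytic class and compare them with the cost of the known algorithm. That algorithm is from [6, 7]; we recall it in order to account for ties.

**Theorem 3.** *Let $\mathcal F$ be an analytic class of dimension $D\ge2$. For all $m,n$ larger than a constant depending on $D$,*

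$$r(\mathcal F,m,n)=\Theta\big((mn)^{D-1}\big).$$

*Given the vectors $\phi(x)$ of the sample points, $\hat R$ can be minimized over $\mathcal F$ with $O(r(\mathcal F,m,n)\log(mn))$ arithmetic operations and comparisons. If the $\phi_j$ are polynomials with rational coefficients, each operation takes time $\mathrm{poly}(b,\log(mn))$.*

*Proof.* A rank matrix is a sign pattern of the $mn$ linear forms $w\mapsto\langle w,\phi(x_i^+)-\phi(x_j^-)\rangle$. An arrangement of $mn$ hyperplanes through the origin of $\mathbb R^D$ has $O((mn)^{D-1})$ faces, which bounds $r(\mathcal F,m,n)$ from above.

For the lower bound, take $k=D-1$, $T=[k]$, and

$$U_t=\{0,1,\dots,\mu-1\},\qquad V_t=\{0,\mu,\dots,(\nu-1)\mu\}.$$

This instance has $(\mu\nu)^k$ solutions. Theorems 1 and 2 give as many rank matrices on $O(\mu)$ positive and $O(\nu)$ negative points. Monotonicity of $r$ gives the claim for all large $m,n$.

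For the algorithm, discard the forms that vanish identically, and call $w$ *generic* if no remaining form vanishes at it. If $w'$ is generic and $s>0$ is small, the vectors $w\pm sw'$ are generic and their errors average to that of $w$. It therefore suffices to minimize the number of negative forms over generic vectors.

In dimension two this is done by sorting the forms by angle and sweeping. In higher dimension, unless no forms remain, every cell of generic vectors has a facet in the kernel of some form $L$. For each $L$, count its positive multiples and its negative multiples among the forms. Add the smaller count to the minimum, computed recursively, for the other forms restricted to $\ker L$. The least of these sums is the required minimum. There are $O((mn)^{D-2})$ planar problems, each costing $O(mn\log(mn))$ operations. The recursion has constant depth, so rational coordinates keep bit length $O(b)$. □

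## 5 Lower Bound on Time Complexity

In this section we show that the exponent in Theorem 3 is optimal for every analytic class and every polynomial relation between $m$ and $n$.

**Theorem 4.** *Let $\mathcal F$ be an analytic class of dimension $D\ge2$, let $\sigma>0$ be rational, and let $\gamma>0$. Suppose that $\mathcal F$-FIT can be decided in time $(mn)^{D-1-\gamma}\,\mathrm{poly}(b)$ on samples with $n^\sigma/2\le m\le n^\sigma$. Then, for some $\gamma'>0$, satisfiability of CNF formulas with $N$ variables and at most $N^{1/3}$ literals per clause can be decided in time $O(2^{(1-\gamma')N})$. In particular, SETH is false.*

*Proof.* Put $k=D-1$. Let $\Phi$ be such a formula, given as a set of nonempty clauses, with $N$ large. It has $M\le(2N+1)^{N^{1/3}}=2^{o(N)}$ clauses. We construct an instance of SUMSET-INTERPOLATION from it.

*Assignments.* Let $h=\lceil\sqrt N\rceil$ and $g=\lceil N/(kh)\rceil$. After adding unused variables, divide the variables into $k$ groups, each made of $g$ blocks of $h$ variables. Give each block its own prime in $(2^h,2^{h+1})$. For large $N$ there are enough such primes, they exceed $k$, and they can be found in time $2^{o(N)}$.

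A tuple $(w_1,\dots,w_k)\in\mathbb Z^k$ *represents* the assignment that gives a block in group $i$, with prime $p$, the $h$ low-order bits of $w_i\bmod p$. By the Chinese remainder theorem, every assignment is represented by a tuple with

$$0\le w_i<B,\qquad B=2^{(h+1)g}=2^{N/k+o(N)}.$$

*Clauses.* Consider a clause, and let $Q$ be the product of the primes of the blocks it meets. Then $Q\le2^{(h+1)N^{1/3}}=2^{o(N)}$. Its node is the least integer $t>k$, not used for an earlier clause, such that

$$t\equiv i\pmod p\quad\text{whenever the clause meets a block of group }i\text{ with prime }p.\tag{7}$$

These conditions define a residue class modulo $Q$, so $t\le k+MQ=2^{o(N)}$. Put $Q_t=Q$. Let $A_t$ consist of those $a\in\{0,\dots,Q-1\}$ for which the clause is satisfied when each block it meets receives the $h$ low-order bits of $a\bmod p$, where $p$ is the prime of the block. This set is nonempty. For $t\in[k]$ put $Q_t=1$ and $A_t=\{0\}$. Let $T$ consist of $[k]$ and the clause nodes.

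Suppose that $W$ has degree less than $k$ and integer values $w_i=W(i)$ for $i\in[k]$. Then $W$ is integral on $\mathbb Z$, and $(k-1)!\,W$ has integer coefficients. Since $p>k$, condition (7) gives $W(t)\equiv w_i\pmod p$. Consequently,

$$(w_1,\dots,w_k)\text{ represents a satisfying assignment}\iff W(t)\bmod Q_t\in A_t\text{ for all }t\in T.\tag{8}$$

If also $0\le w_i<B$ for all $i$, the Lagrange formula gives $|W(t)|<B'$ on $T$, where

$$B'=kB(\max T)^{k-1}=2^{N/k+o(N)}.$$

*Sumsets.* Put $\mu=\lceil (B')^{\sigma/(1+\sigma)}\rceil$ and $\nu=\lceil (B')^{1/(1+\sigma)}\rceil$, and define

$$U_t=\{a+jQ_t:\ a\in A_t,\ 0\le j<\mu\},\qquad V_t=\{j\mu Q_t:\ -\nu\le j<\nu\}.$$

The sums are distinct, and they are exactly the integers in $[-\mu\nu Q_t,\mu\nu Q_t)$ whose residue modulo $Q_t$ lies in $A_t$. Since $\mu\nu\ge B'$, it follows from (8) that the instance has a solution if and only if $\Phi$ is satisfiable.

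*Running time.* Theorems 1 and 2 give an equivalent instance of $\mathcal F$-FIT with

$$m=\mu\,2^{o(N)},\qquad n=\nu\,2^{o(N)},\qquad b=O(N).$$

Repeating the whole positive or negative sequence, and scaling $\kappa$ accordingly, preserves the answer. Repeat the negative sequence until $n^\sigma\ge m$. Then repeat the positive sequence as often as $m\le n^\sigma$ allows. Each length grows by a factor $2^{o(N)}$, and now $n^\sigma/2\le m\le n^\sigma$ and $mn=2^{N/k+o(N)}$. Constructing the sample and running the assumed algorithm takes time

$$2^{\frac{\max\{\sigma,1\}}{1+\sigma}\cdot\frac Nk+o(N)}+2^{(1-\gamma/k)N+o(N)},$$

which is $O(2^{(1-\gamma')N})$ for some $\gamma'>0$. □

The bound carries over to learning. Let $R(f)$ denote the expected ranking error of $f$ on an independent positive and negative instance. A learning algorithm in the sense of [1], with confidence parameter $1/4$ and a fixed proportion of positive examples, must return with probability at least $3/4$ a function $f\in\mathcal F$ with $R(f)<\inf_{\mathcal F}R+\epsilon$. We count the time spent reading examples, and require the output to be a coefficient vector of bit length $\mathrm{poly}(b,\log(1/\epsilon))$.

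**Corollary 1.** *Let $\mathcal F$ have dimension $D\ge2$ and be spanned by polynomials with rational coefficients, and let $\gamma>0$. Under SETH, no learning algorithm for $\mathcal F$ runs in time $\epsilon^{-(D-1-\gamma)}\,\mathrm{poly}(b)$ on all distributions supported on points of bit length at most $b$.*

*Proof.* We use the standard argument behind [1, Theorem 6]. Given a sample with $n/2\le m\le n$, run the learner on the uniform distributions over its two sequences, with $\epsilon=1/(2mn)$. For these distributions $R=\hat R$, and all errors are multiples of $\epsilon$. The output is therefore an exact minimizer with probability at least $3/4$. Its error is computed by sorting $m+n=O(\sqrt{mn})$ scores. This decides $\mathcal F$-FIT with an exponent smaller than $D-1$, and Theorem 4 applies with $\sigma=1$. □

*Remark 1.* For $D\ge3$ this exponent is attained, counting arithmetic operations. Draw $O(\epsilon^{-2})$ independent positive-negative pairs. Since halfspaces have bounded VC dimension, with high constant probability the error of every $f\in\mathcal F$ on these pairs is within $\epsilon/4$ of $R(f)$. Form the vectors $v=\phi(x^+)-\phi(x^-)$, discard those equal to zero, and choose coordinates in which the others have $v_D\ne0$. Label the point $(v_1/v_D,\dots,v_{D-1}/v_D)$ with the sign of $v_D$. For generic $w$, the misranked pairs are the points misclassified by the affine function with coefficients $w$. The algorithm of [4], run with accuracy $\epsilon/4$, thus learns $\mathcal F$ in $\epsilon^{-(D-1)}\,\mathrm{polylog}(1/\epsilon)$ operations.

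The following examples assume SETH and omit factors polynomial in $b$.

*Example 1 (Linear ranking functions).* On $\mathbb R^d$, $d\ge2$, we have $D=d$. Fitting a balanced sample therefore takes time $n^{2d-2\pm o(1)}$, and the algorithm of Zhou and Skiena has the optimal exponent in every dimension. The best linear classifier for the same sample is found in time $O(n^d)$, so ranking is strictly harder for every $d\ge3$.

*Example 2 (Polynomial ranking functions).* Polynomials of degree at most $q$ on $\mathbb R^d$ have $D=\binom{d+q}{q}-1$. On the line, with $q\ge2$, the time required is $(mn)^{q-1\pm o(1)}$. For cubics on a balanced sample this is already $n^{4\pm o(1)}$.

*Example 3 (Fourier and kernel features).* The lower bound applies to trigonometric polynomials of degree $q$, with $D=2q$. It also applies to the span of $D\ge2$ Gaussian kernels with distinct fixed centers.

*Remark 2.* Some assumption on the class is needed. The nondecreasing functions on $\mathbb R$ have $r(\mathcal F,n,n)\ge2^n$, because the pairs $x_i^-=2i$, $x_i^+=2i+1$ can be tied independently. Yet fitting this class only requires dividing the sorted sample into consecutive tied groups, which dynamic programming does in polynomial time.

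## 6 Ranking Versus Classification

So far the class has been fixed. We now let the degree grow and consider $\mathcal P=\bigcup_q\mathcal P_q$. Identifying $z$ with $(z,z^2,\dots,z^q)\in\mathbb R^q$ makes this a graded class in the sense of [1]. An *efficient* learning algorithm must return a member of $\mathcal P_q$. At fixed confidence and a fixed proportion of positive examples, its time and sample size must be polynomial in $q$, $1/\epsilon$ and the bit length. By [1, Theorem 6], the fitting problem of an efficiently learnable graded class is in RP.

Let $\mathcal H_q$ consist of the threshold classifiers of $\mathcal P_q$. These label $z$ positive exactly when $f(z)>0$, for some $f\in\mathcal P_q$. The classification half of the next theorem is standard [5] and is included for comparison.

**Theorem 5.** *The problem $\mathcal P$-FIT, with $q$ given in unary, is NP-hard. Hence $\mathcal P$ is not efficiently learnable unless* RP = NP. *In contrast, $\bigcup_q\mathcal H_q$ is efficiently learnable in the agnostic model of classification, with hypotheses from $\mathcal H_q$.*

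*Proof.* We reduce from SUBSET-SUM, which asks whether some subset of the positive integers $c_1,\dots,c_k$ has sum $s$. A polynomial $W$ of degree less than $k$ can take arbitrary values on $[k]$, and it satisfies

$$W(k+1)=\sum_{i=1}^k\lambda_iW(i),\qquad \lambda_i=\ell_i(k+1)=(-1)^{k-i}\binom k{i-1}.$$

Each $\lambda_i$ divides $k!$. Take $T=[k+1]$, let $V_t=\{0\}$ for all $t$, and put

$$U_i=\{0,\ k!\,c_i/\lambda_i\}\quad(i\in[k]),\qquad U_{k+1}=\{k!\,s\}.$$

This instance has a solution exactly when some subset has sum $s$. Theorem 1 converts it, in polynomial time, into an equivalent instance of $\mathcal P$-FIT with $q=k+1$.

For classification, observe that $\mathcal H_q$ realizes a labeling of sorted distinct points exactly when the label changes at most $q$ times. Such a labeling is realized by placing one root at each change. Conversely, if $f$ produced more than $q$ changes, subtracting a small positive constant would give a nonzero polynomial with more than $q$ roots. A dynamic program over the position, the current label and the number of changes therefore minimizes the classification error on $M$ examples in $O(M\log M+Mq)$ operations. Since $\mathcal H_q$ has VC dimension $q+1$, a sample of size $O((q+\log(1/\delta))/\epsilon^2)$ suffices for accuracy $\epsilon$ and confidence $1-\delta$. □

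*Remark 3.* The hardness arises close to the noise-free case. By (4), the instances above have $\kappa/mn<1/q^2$. If a perfect ranking function exists, on the other hand, the sample changes label at most $q$ times, and placing a root at each change gives a polynomial with $\hat R=0$.

*Remark 4.* The separation also has a form for fixed degree. Classification with $\mathcal H_q$ takes $O(\epsilon^{-2}\log(1/\epsilon))$ operations for every fixed $q$. Under SETH, Corollary 1 shows that ranking with $\mathcal P_q$ needs time $\epsilon^{-(q-1)+o(1)}$.

## 7 Conclusion and Open Questions

We have shown that, under SETH, the bipartite rank-shatter coefficients give the exponent of the time needed to fit an analytic class, however easy its classification problem may be. Three questions remain. First, our hard instances require the excess error to be inverse polynomial in $q$. Can $\mathcal P_q$ be learned in time polynomial in $q$ for each fixed $\epsilon$? Second, we follow [1] in requiring the output to lie in the class. By how much must its degree be allowed to exceed $q$ before competing with $\mathcal P_q$ becomes easy? Third, which classes that are not analytic vector spaces, such as splines or small neural networks, can be fitted in less time than their rank-shatter coefficients suggest?

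## References

1. Agarwal, S., Roth, D.: Learnability of bipartite ranking functions. In: COLT 2005, LNAI 3559 (2005) 16–31
2. Agarwal, S., Graepel, T., Herbrich, R., Har-Peled, S., Roth, D.: Generalization bounds for the area under the ROC curve. Journal of Machine Learning Research **6** (2005) 393–425
3. Munteanu, A., Omlor, S., Phillips, J.M.: Hardness of high-dimensional linear classification. arXiv:2603.19061 (2026)
4. Matheny, M., Phillips, J.M.: Approximate maximum halfspace discrepancy. In: ISAAC (2021). arXiv:2106.13851
5. Kearns, M.J., Schapire, R.E., Sellie, L.M.: Toward efficient agnostic learning. Machine Learning **17** (1994) 115–141
6. Zhou, B., Skiena, S.: Does it pay to optimize AUC? In: AAAI (2023). arXiv:2306.01528
7. Johnson, D.S., Preparata, F.P.: The densest hemisphere problem. Theoretical Computer Science **6** (1978) 93–107
8. Stockmeyer, L.J., Meyer, A.R.: Word problems requiring exponential time. In: STOC (1973) 1–9
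9. Pătraşcu, M., Williams, R.: On the possibility of faster SAT algorithms. In: SODA (2010) 1065–1075
10. Shanks, D.: Class number, a theory of factorization, and genera. Proceedings of Symposia in Pure Mathematics **20** (1971) 415–440
11. Goldreich, O., Rubinfeld, R., Sudan, M.: Learning polynomials with queries: the highly noisy case. SIAM Journal on Discrete Mathematics **13** (2000) 535–570
12. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. Journal of Computer and System Sciences **62** (2001) 367–375
13. Bôcher, M.: The theory of linear dependence. Annals of Mathematics **2** (1900) 81–96
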